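# Monotone densitograms on nonuniform partitions: a sharp threshold for the rate $n^{-2/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berlinet, Hobza and Vajda call a density estimate a densitogram if it is computed locally from bin counts and is itself a probability density. Their generalized piecewise linear histograms attain the $L_1$ rate $n^{-2/5}$ but can be negative, while the frequency polygon loses its unit integral on unequal bins. We determine when both defects can be removed by a monotone rule, that is, one for which an added observation never lowers the estimate. All linear densitograms are monotone. Suppose that the estimate on a bin uses that bin and $r$ neighbours on each side, and that the nonrandom binwidths lie between $h$ and $\rho h$, with $r$ fixed and $\rho$ bounded. For twice continuously differentiable densities with bounded second derivative and bounded length of support, the minimax expected error on the worst such partition, optimized over small $h$, is of exact order
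$$n^{-2/5}+\big((\rho-2r)_+/n\big)^{1/3}.$$
Thus the rate $n^{-2/5}$ can be guaranteed if and only if $\rho\le 2r$. It is then attained by an explicit piecewise linear extension of the frequency polygon. For $r=1$ we also find the order of the error on each individual partition. Monotonicity cannot be omitted from the lower bounds.

*AMS subject classification:* Primary 62G07. Secondary 62G20, 41A36.

*Key Words:* Densitogram. Frequency polygon. Piecewise linear histogram. Nonuniform partition. Mean integrated absolute error. Lower bound.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R$. Let $\mathcal P=\{A_j=[b_j,b_{j+1}):j\in\mathbb Z\}$ be a nonrandom partition of $\mathbb R$ into bins with widths $w_j$ and centres $c_j$. We write $\mathcal P\in\Pi(h,\rho)$ if $h\le w_j\le\rho h$ for all $j$. The bin counts are $N=(N_j)$, and the histogram $g$ takes the value $g_j=N_j/(nw_j)$ on $A_j$. Errors are measured in the $L_1$ norm $\|\cdot\|$. Three definitions will be needed.

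An estimator $f_n(x)=\psi(x,N)$ has *range* $r\ge1$ if, for $x\in A_i$, it depends on the data only through $N_{i-r},\dots,N_{i+r}$. The rule $\psi$ may depend arbitrarily on $x$, $n$ and $\mathcal P$. Following Berlinet, Hobza and Vajda (2002a), we call $f_n$ a *densitogram* if, in addition, it is a probability density for every sample.

By placing surplus observations far from $x$, we define $\psi(x,N)$ for all count vectors with total $|N|\le n$. Let $\mathbf 1_j$ be the count vector of one observation in $A_j$, and put
$$\Delta_j\psi(x,N)=\psi(x,N+\mathbf 1_j)-\psi(x,N),\qquad \gamma=n\sup_{j,\ |N|=n-1}\int\big(\Delta_j\psi(x,N)\big)_-\,dx .$$
We call $\gamma$ the *defect* of the densitogram, and we call the densitogram *monotone* if $\gamma=0$.

Finally, an estimator is *linear* if
$$f_n(x)=\sum_jp_j(x)\,g_j \tag{1}$$
with nonrandom weights $p_j$. It is a density for every sample if and only if $p_j\ge0$ and $\int p_j=w_j$, so every linear densitogram is monotone. We call (1) *exact* if $\sum_jp_j(x)=1$ and $\sum_jp_j(x)c_j=x$ almost everywhere. This means that it is unbiased wherever $f$ is affine on the bins involved.

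For smooth densities the histogram converges at the rate $n^{-1/3}$ (Devroye and Györfi (1985)). The rate $n^{-2/5}$ is reached by the frequency polygon (FP; Scott (1985)), by the piecewise linear histogram of Beirlant, Berlinet and Györfi (1999), and by the generalized piecewise linear histogram (GPLH) of Berlinet, Hobza and Vajda (2002a). The GPLH is an exact linear estimator of range one on a partition whose bins come in pairs of possibly unequal widths. It integrates to one but can be negative. Berlinet, Hobza and Vajda (2002b) showed, under conditions on the model, that a suitable choice of the split points avoids this with probability tending to one. The FP is nonnegative, but in general it does not integrate to one when the bins are unequal. Remark 2 of Berlinet, Hobza and Vajda (2002a) therefore recommends the GPLH for nonuniform partitions. This leaves open whether a rule of the same simplicity can be a density for every sample and retain the rate.

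Related work includes the edge frequency polygon of Jones et al (1998) and the generalized histograms of Delicado and del Río (2003). For irregular bins there are the nonlinear kernel method of Blower and Kelsall (2002) and the roughness-minimizing histogram of Scott and Scott (2008). Danisman, Jankowski and de Souza (2026) review recent methods for grouped data. We know of no earlier lower bound for densitograms in terms of the nonuniformity of the partition, and of no earlier exact linear densitogram for arbitrary bins.

We show that monotone densitograms of range $r$ can retain the rate on all partitions in $\Pi(h,\rho)$ precisely when $\rho\le2r$. The reason is a conservation law. Unit mass and exactness force a certain local measure of smoothing to be constant along the whole line. Nonnegativity forces it to be at least $w_j^2/8$ at every bin. In a run of narrow bins, a rule of range $r$ cannot smooth by more than $r^2h^2/2$.

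Several ideas come from other subjects. The conflict between monotonicity and accuracy recalls the barrier of Godunov (1959) for difference schemes, although that barrier is already present on uniform grids. Our measure of smoothing is a difference of one-dimensional potentials, as used by Chacon and Walsh (1976). The construction is modelled on the two-point martingale kernels with increasing targets of Hobson and Neuberger (2012). No result of these papers is used in the proofs.

Section 2 gives the construction and the theorems. Section 3 applies them to particular partitions, including those underlying the GPLH. Section 4 contains the proofs of the theorems.

## 2 Expected errors of monotone densitograms

We begin with the construction. Let $c(y)$ be the centre of the bin containing $y$, and let $d(y)$ be the distance from $y$ to the nearest edge $b_j$. Put
$$q(y)=\tfrac12(y-b_j)(b_{j+1}-y)\quad(y\in A_j),\qquad H(x,s)=s^2+q(x-s)+q(x+s).$$
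The function $U(y)=y^2/2+q(y)$ is piecewise linear with $U'=c(\cdot)$, and
$$H(x,s)=U(x-s)+U(x+s)-x^2 .$$
Hence $H(x,\cdot)$ equals $2q(x)$ on $[0,d(x)]$ and then increases strictly to infinity. Given $R>0$, let $s(x)$ be the largest solution of
$$H(x,s)=\max\{R^2,\,2q(x)\}. \tag{2}$$
If $2q(x)\ge R^2$ then $s(x)=d(x)$. Otherwise $d(x)<s(x)\le R$. With $\sigma(x)=x-s(x)$ and $\tau(x)=x+s(x)$, the *chord densitogram* is
$$f_n^R(x)=\tfrac12\big[\sigma'(x)\,g(\sigma(x))+\tau'(x)\,g(\tau(x))\big]. \tag{3}$$
On the null set where $s$ is not differentiable we put $s'=0$.

**Lemma 1.** Let $\mathcal P\in\Pi(h,\rho)$. The function $s$ is 1-Lipschitz and $f_n^R$ is a linear densitogram. It has range $r$ if $R\le rh$. Its weights sum to one and satisfy
$$\int_{A_i}\Big|\sum_jp_j(x)c_j-x\Big|\,dx=\Big(\frac{w_i^2}4-R^2\Big)_+\qquad\text{for all } i. \tag{4}$$

**Proof.** Let $x<x_1$ and $s_1=s(x)-(x_1-x)$. We claim that $s(x_1)\ge s_1$. This is clear if $s_1\le d(x_1)$. Otherwise the interval $(x_1-s_1,x_1+s_1)=(\sigma_1,\tau)$ contains an edge, where $\tau=\tau(x)$ and $\sigma_1>\sigma(x)$. Then $s(x)>d(x)$, so that $H(x,s(x))=R^2$.

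For $\sigma(x)<y<\sigma_1$ the bin of $y$ ends before $\tau$, whence $c(y)\le(y+\tau)/2$. Therefore
$$y\mapsto U(y)+U(\tau)-(y+\tau)^2/4$$
is nonincreasing on $[\sigma(x),\sigma_1]$. Its values at the two ends are $H(x,s(x))$ and $H(x_1,s_1)$. Thus $H(x_1,s_1)\le R^2$, which proves the claim. The case $x_1<x$ is symmetric, so $s$ is 1-Lipschitz.

Since $s$ is also bounded, $\sigma$ and $\tau$ are nondecreasing Lipschitz maps of $\mathbb R$ onto itself. The weights
$$p_j=\tfrac12\big[\sigma' I_{A_j}(\sigma)+\tau' I_{A_j}(\tau)\big]$$
are nonnegative and sum to one, and a change of variables gives $\int p_j=w_j$. The statement on the range follows from $s(x)\le\max\{R,d(x)\}$. Finally, by (2), almost everywhere
$$\sum_jp_jc_j=\frac12\frac d{dx}\big[U(\sigma)+U(\tau)\big]=x+\big(c(x)-x\big)\,I\{2q(x)>R^2\}.$$
Since $2q(x)=w_i^2/4-(x-c_i)^2$ on $A_i$, this gives (4). ■

The estimator has a simple description, valid almost everywhere. Where $2q(x)<R^2$, it is the height at $x$ of the chord joining the midpoints of the tops of the two histogram bars over $\sigma(x)$ and $\tau(x)$. Elsewhere it is the histogram. In particular it is piecewise linear. For a uniform partition and $R=h/2$ it is the FP.

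Let $\mathcal F$ be the class of twice continuously differentiable densities on $\mathbb R$ with $|f''|\le1$ that vanish outside some interval of length 10. Define
$$\mathcal E_n(\mathcal P,r)=\inf_{f_n}\ \sup_{f\in\mathcal F}E\|f_n-f\|,$$
where the infimum is over all monotone densitograms of range $r$ on $\mathcal P$. Fix $r\ge1$ and $\bar\rho\ge1$, and put $h_0=1/(16(r+1)\bar\rho)$. The positive constants $c_*$ and $C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $r$ and $\bar\rho$. They may change from line to line.

The main result is the following.

**Theorem 1.** For all $n\ge1$, $1\le\rho\le\bar\rho$ and $0<h\le h_0$,
$$\sup_{\mathcal P\in\Pi(h,\rho)}\mathcal E_n(\mathcal P,r)\ \asymp\ (\rho-2r)_+\,h+h^2+\min\Big\{1,\frac1{\sqrt{nh}}\Big\}. \tag{5}$$
The upper bound is attained by $f_n^R$ with $R=rh$. The lower bound holds on the periodic partition in which each bin of width $\rho h$ is followed by $4r-1$ bins of width $h$.

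Minimizing over $h$ gives the rate.

**Corollary 1.** For $n\ge1$ and $1\le\rho\le\bar\rho$,
$$\inf_{h\le h_0}\ \sup_{\mathcal P\in\Pi(h,\rho)}\mathcal E_n(\mathcal P,r)\ \asymp\ n^{-2/5}+\Big(\frac{(\rho-2r)_+}{n}\Big)^{1/3}.$$
For fixed $\rho$ this is of order $n^{-2/5}$ if $\rho\le2r$, and of order $n^{-1/3}$ if $\rho>2r$.

The lower bound comes from an inequality valid on each partition. Put
$$G_i(x,t)=\frac{(\min\{x,t\}-c_{i-r})(c_{i+r}-\max\{x,t\})}{c_{i+r}-c_{i-r}},\qquad \Lambda_k=\frac{w_k^2}8+\sum_{|i-k|<r}\int_{A_i}G_i(x,c_k)\,dx .$$
For an interval $I$, let $V_r(\mathcal P,I)$ be the least total variation $\sum|\ell_{k+1}-\ell_k|$ of a sequence indexed by $\{k:c_k\in I\}$ and satisfying
$$w_k^2/8\le\ell_k\le\Lambda_k . \tag{6}$$
Let $V_r(\mathcal P)$ be the supremum of $V_r(\mathcal P,I)$ over closed intervals $I$ of length one. For $r=1$, with $d_k=c_{k+1}-c_k$, integration gives
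$$\Lambda_k=\frac{w_k\,d_{k-1}d_k}{d_{k-1}+d_k}. \tag{7}$$

**Theorem 2.** Let $\mathcal P\in\Pi(h,\bar\rho)$, $h\le h_0$ and $n\ge1$.

(i) Every densitogram of range $r$ with defect $\gamma$ satisfies
$$\sup_{f\in\mathcal F}E\|f_n-f\|\ \ge\ c_*\Big[\big(V_r(\mathcal P)-C\gamma h\big)_++h^2+\min\Big\{1,\frac1{\sqrt{nh}}\Big\}\Big].$$

(ii) For $r=1$ and $\gamma=0$ this bound is attained, up to a constant factor, by a linear densitogram. Hence
$$\mathcal E_n(\mathcal P,1)\ \asymp\ V_1(\mathcal P)+h^2+\min\{1,(nh)^{-1/2}\}.$$

The next theorem gives explicit constants for the chord densitogram and shows that its bias constant cannot be reduced.

**Theorem 3.** Let $0<m\le w_j\le M$ for all $j$.

(i) The estimator $f_n=f_n^{M/2}$ is an exact linear densitogram of range $\lceil M/(2m)\rceil$. For every twice continuously differentiable density $f$ with bounded support,
$$\|Ef_n-f\|\le\frac{M^2}8\int|f''|,\qquad E\|f_n-Ef_n\|\le\frac1{\sqrt{nm}}\int\sqrt{Ef_n}\,.$$

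(ii) If $M=\sup_jw_j$, then for every exact linear densitogram $f_n$ of finite range there is such a density with $\|Ef_n-f\|\ge\frac{M^2}8\int|f''|$.

**Remark 1.** Split the bins of a uniform partition of width $w$ in proportions between $\beta$ and $1-\beta$, where $0<\beta\le1/2$, as is done for the GPLH. For $w\to0$, Theorem 3 gives
$$E\|f_n-f\|\le\frac{\int\sqrt f+o(1)}{\sqrt{\beta nw}}+\frac{(1-\beta)^2w^2}8\int|f''| .$$
Minimize this over $w$ and divide by the bound for the GPLH in Corollary 3 of Berlinet, Hobza and Vajda (2002a). Their function $\Phi$ is at least $1/(3\sqrt3)$, so the fifth power of the limiting ratio is at most
$$9\sqrt3\,\pi^2\,\frac{\beta^4(1-\beta)^2}{(1+\beta^2)^4}.$$
This expression increases on $(0,1/2]$ and is below $0.99$ at $\beta=1/2$. So the chord densitogram has a smaller error bound for every $\beta$, and it is always a density. This compares upper bounds only, and for $\beta<1/3$ the chord densitogram may use more than one neighbour on each side.

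**Remark 2.** Monotonicity is a form of stability. By Lemma 6 below, moving one observation changes a monotone densitogram by at most $2/n$ in $L_1$. This is the bounded difference property behind the exponential inequalities of Devroye (1991). For densitograms that vanish wherever all the local counts vanish, the converse follows by moving an observation to a remote bin. Crandall and Tartar (1980) prove a general equivalence of this kind.

**Remark 3.** Monotonicity cannot be omitted, as slope limiting in the manner of van Leer (1979) shows. On $A_i$ put $\tilde f_n(x)=g_i+\lambda_i(x-c_i)$ with $\lambda_i=(g_{i+1}-g_i)/d_i$. This estimator is exact with bounded weights, so its expected error on $\mathcal F$ is $O(h^2+(nh)^{-1/2})$. Truncating $\lambda_i$ to $[-2g_i/w_i,2g_i/w_i]$ gives a densitogram of range one.

If truncation occurs on $A_i$, then $\tilde f_n=-y<0$ at one end of $A_i$, and the change in $L_1$ is $yw_i/2$. On this bin $\tilde f_n-f$ is within $O(h^2)$ of an affine function, so
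$$yw_i\le C\int_{A_i}|\tilde f_n-f|+Ch^3.$$
Only $O(1/h)$ bins are involved, so the order of the error is unchanged. Theorem 2(i) shows what such a repair costs. On the periodic partition of Theorem 1 with fixed $\rho>2r$, every sequence of densitograms of range $r$ with maximal expected error $o(n^{-1/3})$ has defect bounded away from zero for large $n$.

## 3 Examples: Partitions on both sides of the threshold

**Example 1 (the extremal partition).** Suppose that $A_k$ is the middle one of $4r-1$ consecutive bins of width $h$. Direct integration gives
$$\int_{A_i}G_i(x,c_k)\,dx=\begin{cases}(r/2-1/8)\,h^2,& i=k,\\ (r-|i-k|)\,h^2/2,&0<|i-k|<r.\end{cases}$$
Hence $\Lambda_k=r^2h^2/2$. On the periodic partition of Theorem 1, a sequence satisfying (6) is at least $\rho^2h^2/8$ at each wide bin and at most $r^2h^2/2$ in the middle of each narrow run. For $h\le h_0$ a unit interval contains at least $c_*/h$ periods. Therefore
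$$V_r(\mathcal P)\ge c_*(\rho-2r)_+\,h. \tag{8}$$

**Example 2 (the partitions of the GPLH).** Split every bin of a uniform partition of width $w$ in a fixed proportion $\alpha:(1-\alpha)$, and let $\beta=\min\{\alpha,1-\alpha\}$. Then $d_k=w/2$, and (7) gives $\Lambda_k=w_kw/4$. The intervals (6) alternate between
$$\Big[\frac{\beta^2w^2}8,\frac{\beta w^2}4\Big]\qquad\text{and}\qquad\Big[\frac{(1-\beta)^2w^2}8,\frac{(1-\beta)w^2}4\Big].$$
They intersect if and only if $(1-\beta)^2\le2\beta$. In that case $V_1=0$, and otherwise $V_1$ is of order $w$. By Theorem 2, a monotone densitogram with the same range as the GPLH attains the rate $n^{-2/5}$ on $\mathcal F$ if and only if
$$2-\sqrt3\le\alpha\le\sqrt3-1\approx0.732 .$$
For the other values of $\alpha$ the best rate is $n^{-1/3}$. The value $\alpha=3/4$ used in the simulations of Berlinet, Hobza and Vajda (2002a) lies just outside this interval. For that value the chord densitogram of range two attains $n^{-2/5}$.

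**Example 3 (gradually changing widths).** Fix $\rho>2r$ and $\delta>0$. In Example 1, insert a fixed number of intermediate bins on both sides of each wide bin, so that neighbouring widths differ by a factor of at most $1+\delta$. Then (8) persists for small $h$, with a constant depending on $\delta$. So an arbitrarily small variation between neighbouring bins can reduce the rate to $n^{-1/3}$.

On the other hand, suppose that $\sum|w_{k+1}-w_k|\le Kh$ over every unit interval. The choice $\ell_k=w_k^2/8$ gives $V_1\le CKh^2$. Then range one suffices for the rate $n^{-2/5}$, whatever the fixed values of $K$ and $\rho$.

## 4 Proofs of Theorems 1–3

Throughout, $\mathcal P\in\Pi(h,\bar\rho)$ and $L=(r+1)\bar\rho h$. If $x\in A_i$ and $|j-i|\le r$, then $A_j\subset[x-L,x+L]$. If $h\le h_0$, then $L\le1/16$.

A *weight system* is a family of integrable functions $p_j$, possibly signed, with $p_j$ vanishing outside $A_{j-r}\cup\dots\cup A_{j+r}$. Its moment errors are
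$$e_0(x)=\sum_jp_j(x)-1,\qquad e_1(x)=\sum_jp_j(x)(c_j-x).$$

**Lemma 2.** Let (1) be a densitogram of range $r$ with $e_0=0$. Then
$$E\|f_n-Ef_n\|\le(nh)^{-1/2}\int\sqrt{Ef_n}.$$
If $h\le h_0$, then
$$\sup_{f\in\mathcal F}E\|f_n-f\|\le C\Big[\sup_I\int_I|e_1|+h^2+\min\{1,(nh)^{-1/2}\}\Big],$$
where $I$ runs over the intervals of length one.

**Proof.** The value $f_n(x)$ is an average of $n$ independent identically distributed variables with values in $[0,1/h]$. Its variance is therefore at most $Ef_n(x)/(nh)$, which gives the first bound.

For $f\in\mathcal F$ we have $|f'|\le10$, and Taylor's formula gives
$$|Ef_n(x)-f(x)-f'(x)e_1(x)|\le L^2/2.$$
Both $f$ and $Ef_n$ vanish outside an interval of length 11, so $\int\sqrt{Ef_n}\le\sqrt{11}$. The second bound follows, since the error never exceeds 2. ■

We now introduce the conserved quantity. Let
$$T(x,y,t)=(y-t)_+-(x-t)_+-(y-x)I\{x>t\}=\begin{cases}(y-t)_+,&x\le t,\\(t-y)_+,&x>t.\end{cases}$$
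This is the kernel of the Taylor remainder: for smooth $\varphi$,
$$\int T(x,y,t)\varphi''(t)\,dt=\varphi(y)-\varphi(x)-\varphi'(x)(y-x). \tag{9}$$

**Lemma 3.** Let a weight system satisfy
$$\int p_j=\kappa w_j,\qquad\int(p_j)_-\le\gamma w_j\qquad\text{for all }j, \tag{10}$$
with $\kappa,\gamma\in[0,1]$. Put
$$D(t)=\sum_j\int p_j(x)\,T(x,c_j,t)\,dx,\qquad \ell(t)=D(t)+\frac\kappa2\,d(t)^2 .$$
Then $|\ell|\le Ch^2$ and $D\ge-C\gamma h^2$. The function $\ell$ is locally absolutely continuous, and for some constant $a$
$$\ell'(t)=a+(\kappa-1)t-\int_0^te_0+e_1(t)\qquad\text{a.e.} \tag{11}$$

**Proof.** We have $0\le T(x,y,t)\le|y-x|$, and $T=0$ unless $t$ lies between $x$ and $y$. So only the boundedly many $j$ with $|c_j-t|\le L$ contribute to $D(t)$. Since $\int|p_j|\le3w_j$, both bounds follow. The function $D$ is continuous by dominated convergence.

For smooth $\varphi$ with compact support, (9) and (10) give
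$$\int D\varphi''=\kappa\sum_jw_j\varphi(c_j)-\int(1+e_0)\varphi-\int e_1\varphi' .$$
The derivative of $d^2/2$ has slope one except for a jump of $-w_j$ at each $c_j$. Therefore
$$\int\tfrac12d^2\varphi''=\int\varphi-\sum_jw_j\varphi(c_j).$$
In $\int\ell\varphi''$ the sums over the centres cancel. Thus $\ell''=\kappa-1-e_0+e_1'$ in the sense of distributions, which gives (11). ■

**Lemma 4.** For an exact linear densitogram of range $r$, the function $\ell$ is a constant and $\ell\ge\sup_jw_j^2/8$. Every twice continuously differentiable density with bounded support satisfies $\|Ef_n-f\|\le\ell\int|f''|$, with equality for some such density. For $f_n^R$ with $2R\ge\sup_jw_j$ we have $\ell=R^2/2$.

**Proof.** Here $\kappa=1$, $\gamma=0$ and $e_0=e_1=0$. By Lemma 3, $\ell$ is affine and bounded, hence constant. Since $D\ge0$, we get $\ell=\ell(c_j)\ge w_j^2/8$ for every $j$.

Let $m_j(t)$ be the average of $(y-t)_+$ over $y\in A_j$, and put
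$$k(x,t)=\sum_jp_j(x)m_j(t)-(x-t)_+ .$$
From $f(y)=\int(y-t)_+f''(t)\,dt$ we obtain $Ef_n(x)-f(x)=\int k(x,t)f''(t)\,dt$. Exactness and the identity $w_j[m_j(t)-(c_j-t)_+]=\frac12d(t)^2I_{A_j}(t)$ give
$$k(x,t)=\sum_jp_j(x)\Big[T(x,c_j,t)+\frac{d(t)^2}{2w_j}I_{A_j}(t)\Big].$$
Hence $k\ge0$, $k(x,t)=0$ for $|x-t|>L$, and $\int k(x,t)\,dx=\ell$. This proves the inequality. Equality holds for a smoothed triangular density so wide that the three intervals carrying $f''$ are more than $2L$ apart, with $f''$ of constant sign on each.

For $f_n^R$, fix $t$ and let $W$ be the piecewise linear function that agrees with $(y-t)_+^2/2$ at the edges. Its slope on $A_j$ is $m_j(t)$, and $W(y)=(y-t)^2/2+q(y)$ for large $y$. By the form of the weights in Lemma 1 and by (2), for large $z$
$$\int_{-\infty}^zk(x,t)\,dx=\frac{W(\sigma(z))+W(\tau(z))}2-\frac{(z-t)^2}2=\frac{H(z,s(z))}2=\frac{R^2}2 .\qquad■$$

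The next lemma is a stable form of the conservation law. Put $I_0=[-1/2,1/2]$ and $J=[-3/4,3/4]$.

**Lemma 5.** Under the assumptions of Lemma 3, let $h\le h_0$ and $\varepsilon=\int_J(|e_0|+|e_1|)$. Then
$$V_r(\mathcal P,I_0)\le C(\varepsilon+h^2+\gamma h).$$

**Proof.** By (11), $\int_{I_0}|\ell'(t)-a-(\kappa-1)t|\,dt\le\varepsilon$. Integrating $\ell'$ over the two halves of $I_0$ and using $|\ell|\le Ch^2$, we find $|a/2\pm(\kappa-1)/8|\le\varepsilon+Ch^2$. Consequently
$$1-\kappa\le C(\varepsilon+h^2),\qquad\int_{I_0}|\ell'|\le C(\varepsilon+h^2). \tag{12}$$
It remains to show that the values $\ell(c_k)$, $c_k\in I_0$, nearly satisfy (6). From below, Lemma 3 gives
$$\ell(c_k)\ge w_k^2/8-C(1-\kappa+\gamma)h^2 . \tag{13}$$

For the bound from above, let $x\in A_i$. If $|i-k|\ge r$, then $T(x,c_j,c_k)=0$ whenever $|j-i|\le r$, so $x$ contributes nothing to $D(c_k)$.

If $|i-k|<r$, let $\chi$ be the affine function that agrees with $y\mapsto T(x,y,c_k)$ at $c_{i-r}$ and $c_{i+r}$. Then $|\chi'|\le1$ and $\chi(x)=G_i(x,c_k)\le Ch$. By convexity of $T$ in $y$,
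$$0\le\chi(c_j)-T(x,c_j,c_k)\le Ch\qquad\text{for }|j-i|\le r .$$
Therefore
$$\sum_jp_j(x)T(x,c_j,c_k)\le G_i(x,c_k)\big(1+e_0(x)\big)+|e_1(x)|+Ch\sum_j\big(p_j(x)\big)_- .$$
Integrate this over $S_k=\bigcup_{|i-k|<r}A_i\subset J$ and use $\kappa\le1$. We get
$$\ell(c_k)\le\Lambda_k+C\int_{S_k}(|e_0|+|e_1|)+C\gamma h^2 . \tag{14}$$

There are at most $2/h$ centres in $I_0$, and each point lies in at most $2r-1$ of the sets $S_k$. Let $\ell_k$ be the point of $[w_k^2/8,\Lambda_k]$ nearest to $\ell(c_k)$. By (12)–(14),
$$\sum_k|\ell_k-\ell(c_k)|\le C(\varepsilon+h^2+\gamma h).$$
The total variation of $(\ell_k)$ is at most twice this sum plus $\int_{I_0}|\ell'|$. ■

To apply Lemma 5 to a nonlinear densitogram, we average its increments.

**Lemma 6.** For every densitogram of range $r$ there is $\kappa\in[0,1]$ such that $\int\Delta_j\psi(x,N)\,dx=\kappa/n$ for all $j$ and all $N$ with $|N|=n-1$.

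**Proof.** For $|N|\le n$, the function $\psi(\cdot,N)$ agrees on each bounded set with a probability density. So it is nonnegative with integral at most one. If $|N|=n-1$, then
$$\int\Delta_j\psi(\cdot,N)=1-\int\psi(\cdot,N)\ge0,$$
and this does not depend on $j$. If $j$ is more than $2r$ away from every occupied index, then $\Delta_j\psi(\cdot,N)=\psi(\cdot,\mathbf 1_j)-\psi(\cdot,0)$. Choosing $j$ remote from two given count vectors shows that the integral does not depend on $N$ either. Denote it by $\kappa/n$. A sample of $n$ mutually remote observations gives $1=\int\psi(\cdot,0)+\kappa$, so $\kappa\le1$. ■

We use the following test densities. Let $S(t)=t-\sin(2\pi t)/(2\pi)$. Let $f_*$ equal $1/8$ on $[-3,3]$, equal $S((5-|x|)/2)/8$ for $3\le|x|\le5$, and vanish elsewhere. Then $f_*\in\mathcal F$ and $|f_*''|<1/2$.

Choose smooth functions $\varphi_0,\varphi_1$ with support in $[-3,3]$ and integral zero, such that $\varphi_0(x)=1$ and $\varphi_1(x)=x$ on $[-1,1]$. For an absolute constant $\eta>0$,
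$$f_{u,v}=f_*+u\varphi_0+v\varphi_1\in\mathcal F\qquad\text{whenever }|u|,|v|\le\eta .$$
In the next two lemmas $h\le h_0$ and $\mathcal R=\sup_{f\in\mathcal F}E\|f_n-f\|$.

**Lemma 7.** For a densitogram of range $r$ with defect $\gamma\le1$, there is a weight system satisfying (10) with $\int_J(|e_0|+|e_1|)\le3\mathcal R/\eta$.

**Proof.** Let $N'$ be the counts of $n-1$ observations from $f_{u,v}$. Let $\langle\cdot\rangle$ denote the uniform average over $(u,v)\in[-\eta,\eta]^2$. Define
$$p_j(x)=nw_j\,\big\langle E_{u,v}\,\Delta_j\psi(x,N')\big\rangle .$$
This is a weight system. It satisfies (10) by Lemma 6 and the convexity of the negative part.

Let $\pi_j=\int_{A_j}f_{u,v}$, and let $\partial$ stand for $\partial_u$ or $\partial_v$. Differentiating the product law of the $n$ bin labels, and using $\sum_j\partial\pi_j=0$, gives
$$\partial E_{u,v}f_n(x)=n\sum_j(\partial\pi_j)\,E_{u,v}\psi(x,N'+\mathbf 1_j)=n\sum_j(\partial\pi_j)\,E_{u,v}\Delta_j\psi(x,N').$$
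For $x\in J$, only bins inside $[-1,1]$ contribute to the last sum. For these bins $\partial_u\pi_j=w_j$ and $\partial_v\pi_j=w_jc_j$. With $B(x;u,v)=E_{u,v}f_n(x)-f_{u,v}(x)$, it follows that on $J$
$$e_0(x)=\langle\partial_uB\rangle,\qquad e_1(x)+xe_0(x)=\langle\partial_vB\rangle .$$
The average $\langle\partial_uB\rangle$ is the mean over $v$ of $[B(x;\eta,v)-B(x;-\eta,v)]/(2\eta)$. By Jensen's inequality $\|B(\cdot;u,v)\|\le\mathcal R$, so this average has norm at most $\mathcal R/\eta$. The same holds for $\langle\partial_vB\rangle$, and the lemma follows. ■

**Lemma 8.** Every estimator of range $r$ satisfies $\mathcal R\ge c_*h^2$ and $\mathcal R\ge c_*\min\{1,(nh)^{-1/2}\}$.

**Proof.** Fix a smooth nonzero $\zeta$ with support in $[0,1]$, integral zero and $|\zeta''|\le1/2$. Put
$$\xi(x)=\sum_{A_j\subset[-1,1]}w_j^2\,\zeta\big((x-b_j)/w_j\big).$$
The densities $f_*\pm\xi$ belong to $\mathcal F$ and give the counts the same law. Hence $\mathcal R\ge\|\xi\|\ge\|\zeta\|h^2$.

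The second bound is a standard two-point argument. Let $u=\eta_1\min\{1,(nh)^{-1/2}\}$ with $0<\eta_1\le\eta$, and fix $x\in I_0$. The value $f_n(x)$ is a function of the observations classified into $2r+2$ categories, namely the $2r+1$ local bins and their complement. For one classified observation, the $\chi^2$-divergence of its law under $f_{u,0}$ from its law under $f_{0,0}$ is at most $Cu^2h$. For the sample, the information divergence is thus at most $Cnu^2h\le C\eta_1^2$.

If $\eta_1$ is small enough, Pinsker's inequality bounds the total variation distance by $1/2$. Therefore
$$E_{0,0}|f_n(x)-f_{0,0}(x)|+E_{u,0}|f_n(x)-f_{u,0}(x)|\ge u/2 .$$
Integration over $I_0$ gives $\mathcal R\ge u/4$. ■

**Lemma 9.** Let $r=1$ and $h\le h_0$. There is a linear densitogram of range one with $e_0=0$ and $\int_I|e_1|\le C(V_1(\mathcal P)+h^2)$ for every interval $I$ of length one.

**Proof.** We first choose a single sequence satisfying (6) on the whole line. Put $\ell_0=w_0^2/8$. For $k\ge0$, let $\ell_{k+1}$ be the point of $[w_{k+1}^2/8,\Lambda_{k+1}]$ nearest to $\ell_k$. Proceed symmetrically for negative indices.

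If $(y_k)$ satisfies (6) on a block of nonnegative indices, then within that block
$$|\ell_{k+1}-\ell_k|+|\ell_{k+1}-y_{k+1}|=|\ell_k-y_{k+1}|\le|\ell_k-y_k|+|y_{k+1}-y_k| .$$
Summing, and arguing likewise for negative indices, shows that the variation of $(\ell_k)$ over any unit interval is at most $V_1(\mathcal P)+Ch^2$.

On $A_i$ consider two exact rules with nonnegative weights. The first is the FP, for which
$$\int_{A_i}p_{i+1}=\frac{w_i^2}{8d_i},\qquad\int_{A_i}p_{i-1}=\frac{w_i^2}{8d_{i-1}}.$$
The second interpolates linearly between $(c_{i-1},g_{i-1})$ and $(c_{i+1},g_{i+1})$. By (7), its corresponding integrals are $\Lambda_i/d_i$ and $\Lambda_i/d_{i-1}$. A convex combination of the two rules is exact on $A_i$ and has integrals $\ell_i/d_i$ and $\ell_i/d_{i-1}$.

Now multiply $p_{i\pm1}$ on $A_i$ by $\min\{\ell_i,\ell_{i\pm1}\}/\ell_i$, and add the removed weight to $p_i$. The new weights are nonnegative and sum to one, and
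$$\int_{A_i}p_{i+1}=\frac{\min\{\ell_i,\ell_{i+1}\}}{d_i}=\int_{A_{i+1}}p_i .$$
Hence $\int p_i=\int_{A_i}(p_{i-1}+p_i+p_{i+1})=w_i$, so they define a densitogram. The modification gives
$$\int_{A_i}|e_1|\le|\ell_i-\ell_{i-1}|+|\ell_i-\ell_{i+1}|,$$
and summation over the bins meeting $I$ finishes the proof. ■

**Proof of Theorem 2.** The choice $\ell_k=w_k^2/8$ shows that $V_r(\mathcal P)\le Ch$. So for $\gamma>1$, part (i) reduces to Lemma 8. For $\gamma\le1$, Lemmas 5 and 7 give
$$V_r(\mathcal P,I_0)\le C(\mathcal R+h^2+\gamma h).$$
The class $\mathcal F$ is invariant under translations, so the same bound holds for every unit interval, and hence for $V_r(\mathcal P)$. By Lemma 8 the term $h^2$ can be absorbed in $\mathcal R$. Combining the result with both bounds of Lemma 8 proves (i). Part (ii) follows from (i) and Lemmas 2 and 9. ■

**Proof of Theorem 3.** Take $h=m$ and $\bar\rho=M/m$. By Lemma 1, $f_n^{M/2}$ is an exact linear densitogram of the stated range. The bias bound and part (ii) follow from Lemma 4. The bound on $E\|f_n-Ef_n\|$ is the first statement of Lemma 2. None of these results requires $h\le h_0$. ■

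**Proof of Theorem 1.** For $R=rh$, Lemma 1 shows that $f_n^R$ is a linear densitogram of range $r$ with $e_0=0$ and
$$\int_{A_i}|e_1|\le\tfrac14(\rho^2-4r^2)_+h^2\le C(\rho-2r)_+h^2 .$$
A unit interval meets at most $C/h$ bins, so Lemma 2 gives the upper bound in (5). The lower bound is Theorem 2(i) with $\gamma=0$, combined with (8). ■
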